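# The Smallest Possible Bias of a Sampling Algorithm for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the bias of a simulation-based estimate of the optimal value of a finite horizon Markov decision process (MDP) can be. For a fixed horizon $H\ge2$, a fixed finite action space, an arbitrary countable state space, and at most $n$ simulator calls in total, the least worst-case bias is
$$\Theta\!\left(\frac{(\ln\ln n)^{H-2}}{n}\right).$$
No action gap or smoothness is assumed. A nonadaptive algorithm attains this rate, and the lower bound holds for all adaptive algorithms. The best gap-free guarantees we know of for this budget constraint come from multilevel Monte Carlo and are of order $n^{-1/2+o(1)}$. We also determine the price of the improvement in variance. If the second moment may not exceed $e^{2s}$, with $1\le s\le n$, the least worst-case bias is $(ns)^{-1/2}$ up to logarithmic factors, at every fixed horizon.

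**Keywords:** sampling, Markov decision process, minimax bias, polynomial approximation, Pick function

## 1 Introduction

Chang, Fu, and Marcus (2002) proved that their adaptive multi-stage sampling (AMS) algorithm is asymptotically unbiased for the optimal value of a finite horizon MDP. With $N$ samples at each sampled state, they bound its bias by $O(H\ln N/N)$ and its worst-case cost by $O((|A|N)^H)$, whatever the number of states. This guarantee has two limitations. First, AMS makes at least $N^{H-1}$ simulator calls, so in terms of the total budget $n$ the bound is at best of order $n^{-1/(H-1)}\ln n$. Second, its constant contains the reciprocal of the gap between optimal and suboptimal actions. We show in Section 4 that the constant cannot be made uniform.

We replace this guarantee by the optimal one. We construct an algorithm that never makes more than $n$ calls and whose bias on every MDP is at most
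$$(C|A|)^{H+1}\,\frac{(\ln\ln n)^{H-2}}{n},$$
where $C$ is an absolute constant. We then prove that no algorithm has a better dependence on $n$. In particular, every one of the iterated logarithms is necessary.

Sampling at a cost independent of the number of states goes back to Kearns, Mansour, and Ng (2002). Grill, Valko, and Munos (2016) reach error $\epsilon$ with about $\epsilon^{-2}$ calls under conditions on the gaps. Shah, Xie, and Xu (2022) obtain bias $O(n^{-1/2})$ for tree search with deterministic transitions. Multilevel Monte Carlo (Giles 2008) needs no gap condition, and Beck et al. (2025) and Belomestny (2026) apply it to Bellman equations. For Lipschitz nested expectations of fixed depth, including optimal stopping, it gives error, and hence bias, $n^{-1/2+o(1)}$ with a deterministic budget (Sun, Wang, and Blanchet 2026, Theorem 1.4). Randomized multilevel estimators can be exactly unbiased (Syed and Wang 2023), but their number of calls is unbounded. Like Chang, Fu, and Marcus, we bound the cost of every run.

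Reducing bias by estimating a polynomial approximation is a known technique (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). For $H=2$ our rate is essentially Bernstein's (1914) theorem on approximating $|x|$. The difficulty at longer horizons is that degrees multiply under composition, just as sample sizes multiply in AMS. The closest indication that this can be avoided is the quantum algorithm of Sun, Wang, and Blanchet (2026), since quantum algorithms give rise to polynomials (Beals et al. 2001). Its cost is $\epsilon^{-1}$ times three factors of $\ln(1/\epsilon)$ per stage. Our algorithm is classical and loses exactly one iterated logarithm per additional stage.

The iterated logarithm comes from operator theory. Sharpening Kato (1973), Aleksandrov and Peller (2011) showed that the operator modulus of continuity of $|x|$ on a bounded interval has order $\delta\ln\ln(1/\delta)$. Step 1 of Lemma 3.1 and Lemma 3.2 below are versions of the two sides of that estimate, which we prove in the form needed. We also use the resolvent construction of holomorphic maps into the upper half-plane, as in Agler, McCarthy, and Young (2012). Composing such maps and truncating only once is similar in spirit to the transducers of Belovs, Jeffery, and Yolcu (2024). Our contribution is to show that these estimates govern the bias of sampling algorithms, in both directions and at every horizon.

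Section 2 describes the algorithm, and Section 3 proves the upper and lower bounds. Section 4 treats algorithms whose variance is restricted. Section 5 gives concluding remarks.

## 2 Sampling Algorithm

### 2.1 Background

Let $M=(X,A,P,R)$ be an MDP with countable state space $X$, $K=|A|\ge2$ actions, horizon $H\ge2$, and discount factor $0<\gamma\le1$. We keep the normalization $0\le R\le1/H$ of Chang, Fu, and Marcus. The optimal values are defined by $V_H=0$ and
$$Q_t(x,a)=R(x,a)+\gamma\sum_yP(x,a)(y)V_{t+1}(y),\qquad V_t(x)=\max_aQ_t(x,a).$$
They all lie in $[0,1]$.

An *$n$-sample algorithm* is given $X,A,R,H,\gamma$ and an initial state $x_0$. A simulator call at $(x,a)$ returns an independent sample from $P(x,a)$. The algorithm may randomize and may choose any pairs adaptively. It makes at most $n$ calls on every run and returns an integrable real random variable $Z$. Define
$$B_n=\inf_{\text{algorithms}}\ \sup_{M,\,x_0}\ \bigl|E[Z]-V_0(x_0)\bigr|,$$
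with $H,K,\gamma$ fixed. Since $V_{H-1}(x)=\max_aR(x,a)$, the last stage requires no simulation.

Let $\mathbb D$ be the open unit disc and $\Pi$ the open upper half-plane. The idea of the algorithm is to represent both a value and its negative by holomorphic maps $\mathbb D\to\Pi$. Each map will be accurate at one point $r$ close to 1, and its $k$th Taylor coefficient will have an unbiased estimate using $k$ calls. Averaging over next states preserves maps into $\Pi$, and we approximate the maximum by an operation that also preserves them. The Schwarz–Pick lemma controls such a map on the whole circle $|z|=r$ through its value at $r$. This allows us to truncate the Taylor series only once, at the root, so degrees never multiply.

### 2.2 Algorithm description

Put $\Lambda(\eta)=3+\ln\ln(3/\eta)$ for $0<\eta\le1$, and set
$$m=\Bigl\lfloor\frac n{8K}\Bigr\rfloor,\qquad h=\frac1m,\qquad r=\frac{1-h}{1+h},$$
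$$\eta_t=6h\,\bigl(300K\Lambda(h)\bigr)^{H-2-t}\quad(0\le t\le H-2),\qquad\kappa=35K\eta_0 .$$
If $m=0$ or $\eta_0>1$, the algorithm returns 0. Otherwise it uses the following four objects, none of which depends on the MDP. We write points of $\Pi^{2K}$ as $\zeta=(\zeta^+,\zeta^-)$ with $\zeta^\pm\in\Pi^K$.

**The transition map.** For $\zeta\in\Pi$ and $z\in\mathbb D$, define $W(\zeta,z)\in\Pi$ by
$$\frac{W-i}{W+i}=z\,\frac{\zeta-i}{\zeta+i}.\tag{1}$$
Since $W(\zeta,0)=i$, we have $W=i+z\widetilde W$ with $\widetilde W$ holomorphic on $\Pi\times\mathbb D$.

**The interior maxima.** Lemma 3.1 constructs rational maps $\Phi^\pm_\eta:\Pi^{2K}\to\Pi$ that approximate $\pm\max_aq_a$ near the points $(q,-q)$.

**The root maximum.** Define the holomorphic function $\Psi:\Pi^{2K}\to\mathbb C$ by
$$\Psi(\zeta)=\int_{\mathbb R^K}\Bigl(\max_au_a\Bigr)\prod_a\chi(u_a;\zeta_a^++i\kappa,\zeta_a^-+i\kappa)\,du,\qquad
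\chi(u;\xi,\xi')=\frac2\pi\,\frac{\bigl((\xi+\xi')/(2i)\bigr)^3}{(u-\xi)^2(u+\xi')^2}.$$

**The truncation kernel.** Let
$$F(\theta)=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^2,$$
and let $J$ be the probability density on $[-\pi,\pi]$ proportional to $F^{7K+1}$. It is a trigonometric polynomial of degree at most $n$. Put $J_k=\int_{-\pi}^{\pi} J(\theta)e^{ik\theta}d\theta$.

Now define, backwards in $t$,
$$\begin{aligned}
\mathcal V^\pm_{H-1}(x,z)&=\pm V_{H-1}(x)+ih,\\
\mathcal Q^\pm_t(x,a,z)&=\pm R(x,a)+\gamma\sum_yP(x,a)(y)\,W\bigl(\mathcal V^\pm_{t+1}(y,z),z\bigr),&&0\le t\le H-2,\\
\mathcal V^\pm_t(x,z)&=\Phi^\pm_{\eta_t}\bigl(\mathcal Q_t(x,z)\bigr),&&1\le t\le H-2,\\
G(z)&=\Psi\bigl(\mathcal Q_0(x_0,z)\bigr)=\sum_{k\ge0}G_kz^k.
\end{aligned}\tag{2}$$
Here $\mathcal Q_t(x,z)$ is the vector of the $2K$ numbers $\mathcal Q_t^\pm(x,a,z)$. Since $\mathcal Q_t^\pm(x,a,0)=\pm R(x,a)+i\gamma$, all constant terms in (2) are known without simulation.

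> **Coefficient Sampling (CS)**
>
> - **Input:** a state $x_0$ and a budget $n$.
> - **Initialization:** Choose $k_0$ uniformly from $\{0,\dots,n\}$. Compute an estimate $\hat G_{k_0}$ of $G_{k_0}$ by applying the next two rules recursively. Constant terms are evaluated exactly.
> - **Composition rule:** Let $\phi$ be a known holomorphic function. The $k$th Taylor coefficient of $\phi(f^1(z),\dots,f^d(z),z)$ is a finite sum of terms $c\prod_lf^{j_l}_{k_l}$ with $k_l\ge1$ and $\sum_lk_l\le k$. Here $f^j_k$ is the $k$th coefficient of $f^j$, and $c$ depends only on $\phi$ and the constant terms. Choose a term uniformly and estimate its factors independently. Return their product, multiplied by $c$ and by the number of terms.
> - **Transition rule:** To estimate coefficient $k\ge1$ of $\mathcal Q_t^\pm(x,a,\cdot)$, draw $y\sim P(x,a)$. Return $\gamma$ times an estimate of coefficient $k-1$ of $\widetilde W(\mathcal V^\pm_{t+1}(y,z),z)$.
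> - **Exit:** Return $Z=\operatorname{Re}\bigl[(n+1)J_{k_0}r^{k_0}\hat G_{k_0}\bigr]$.

CS samples only at states it has already reached. The shape of its sample tree and the actions used in it do not depend on the observations.

## 3 Convergence Analysis

The two theorems of this section together give
$$B_n=\Theta\bigl((\ln\ln n)^{H-2}/n\bigr).$$

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $n\ge16$, every MDP and every $x_0$, CS makes at most $n$ simulator calls and its output satisfies*
$$\bigl|E[Z]-V_0(x_0)\bigr|\le(CK)^{H+1}\,\frac{(\ln\ln n)^{H-2}}n.$$

**Proof of Theorem 3.1:** We first construct the interior maxima. Write $\max q$ for $\max_aq_a$.

**Lemma 3.1** *For $0<\eta\le1$ there are holomorphic rational maps $\Phi_\eta^\pm:\Pi^{2K}\to\Pi$ such that*
$$\bigl|\Phi^\pm_\eta(\zeta)\mp\max q\bigr|\le50K\Lambda(\eta)\,\eta$$
*whenever $q\in[0,1]^K$, $\zeta\in\Pi^{2K}$ and $\|\zeta-(q,-q)\|_\infty\le\eta$.*

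**Proof of Lemma 3.1:** Let $N=\lceil1/\eta\rceil$, $\ell=\ln(3/\eta)\ge\max(1,\ln N)$, and $\Lambda=3+\ln\ell$.

*Step 1: a scalar factorization.* We find real vectors $\alpha(u),\beta(v)$ of squared norm at most $\Lambda$ such that
$$(u+v)\langle\alpha(u),\beta(v)\rangle=u,\qquad u,v\in\{0,\dots,N\}.\tag{3}$$
Let $\mu(d\omega)=d\omega/\sinh(\pi\omega)$ on $(0,\infty)$. The classical integral $\int\sin(\omega y)\,\mu(d\omega)=\frac12\tanh(y/2)$ gives, for $u,v\ge1$,
$$\frac u{u+v}=\frac12+\int\sin\bigl(\omega(\ln u-\ln v)\bigr)\,\mu(d\omega).$$
Put $w(\omega)=\min(1,\omega\ell)^{1/2}$. In $\mathbb R^2\oplus L^2(\mu)\oplus L^2(\mu)$, take $\alpha(0)=0$, $\beta(0)=(1,0,0,0)$, and for $u,v\ge1$,
$$\alpha(u)=\Bigl(1,\tfrac1{\sqrt2},\tfrac{\sin(\omega\ln u)}{w},\,w\cos(\omega\ln u)\Bigr),\qquad
\beta(v)=\Bigl(0,\tfrac1{\sqrt2},\,w\cos(\omega\ln v),-\tfrac{\sin(\omega\ln v)}w\Bigr).$$
Then (3) holds. Since $|\sin(\omega\ln u)|\le w^2$, each squared norm is at most $\frac32+2\int w^2d\mu$. Splitting the integral at $1/\ell$ and at 1 bounds this by
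$$\tfrac32+2\Bigl(\tfrac1\pi+\tfrac{\ln\ell}\pi+0.03\Bigr)\le\Lambda .$$
Only finitely many vectors occur, so we may place them in a finite-dimensional Euclidean space.

*Step 2: differences of maxima.* Let $\Gamma=\{0,1/N,\dots,1\}^K$. For $p,q\in\Gamma$, let $j$ be the first maximizing index of $p$ and $k$ that of $q$. Put $u=N(p_j-p_k)$, $v=N(q_k-q_j)$ and $\lambda=\langle\alpha(u),\beta(v)\rangle$. By (3),
$$\max p-\max q=(p_k-q_k)+\frac uN=(p_k-q_k)+\lambda(p_j-q_j)-\lambda(p_k-q_k).$$
Therefore
$$\max p-\max q=\sum_a(p_a-q_a)\langle f_a(p),g_a(q)\rangle,\tag{4}$$
where, with $b$ ranging over the actions,
$$\begin{aligned}
f_a(p)&=\Bigl(1,\ \bigl(\mathbf 1_{a=j}\,\alpha(N(p_j-p_b))\bigr)_b,\ \bigl(-\mathbf 1_{b=j}\,\alpha(N(p_j-p_a))\bigr)_b\Bigr),\\
g_a(q)&=\Bigl(\mathbf 1_{a=k},\ \bigl(\mathbf 1_{b=k}\,\beta(N(q_k-q_a))\bigr)_b,\ \bigl(\mathbf 1_{a=k}\,\beta(N(q_k-q_b))\bigr)_b\Bigr).
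\end{aligned}$$
Both $\sum_a\|f_a(p)\|^2$ and $\sum_a\|g_a(q)\|^2$ are at most $3K\Lambda$.

*Step 3: a resolvent.* We construct $\Phi^+_\eta$. The same construction with $f_a$ replaced by $-f_a$, and $\max$ by $-\max$, gives $\Phi_\eta^-$.

Let $v_p$ have $2K$ blocks, with block $(a,\pm)$ equal to $(f_a(p)\pm g_a(p))/2$. To both blocks of one fixed action, append the unit vector $e_p\in\mathbb R^\Gamma$. The vectors $v_p$ are then linearly independent, and $\|v_p\|^2\le3K\Lambda+2\le4K\Lambda$.

Let $D(\zeta)$ be the diagonal matrix that multiplies block $(a,\pm)$ by $\zeta_a^\pm$, and let $D_p=D(p,-p)$. Combining (4) with the same identity for the pair $(q,p)$ gives
$$\max p-\max q=v_q^\top(D_p-D_q)v_p,$$
since the appended coordinates cancel. This says that the linear map
$$(1,v_p)\longmapsto(\max p,\,-D_pv_p)$$
is symmetric on the span of the vectors $(1,v_p)$. It therefore extends to a real symmetric matrix on the whole space. Writing that matrix as $\left(\begin{smallmatrix}c&b^\top\\ b&Y\end{smallmatrix}\right)$, we obtain
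$$c+b^\top v_p=\max p,\qquad(Y+D_p)v_p=-b\qquad(p\in\Gamma).\tag{5}$$
Define
$$\mathcal R=(Y+D(\zeta)+i\eta I)^{-1},\qquad\Phi^+_\eta(\zeta)=c-b^\top\mathcal Rb+i\eta.$$
The matrix being inverted has imaginary part at least $\eta I$. Hence $\mathcal R$ exists, $\|\mathcal R\|\le1/\eta$, and $\operatorname{Im}(b^\top\mathcal Rb)\le0$. Thus $\Phi_\eta^+$ maps into $\Pi$.

Given $q$ and $\zeta$ as in the statement, choose $p\in\Gamma$ with $\|p-q\|_\infty\le\eta$. The matrix $\mathcal E=D(\zeta)+i\eta I-D_p$ has norm at most $3\eta$. By (5), $b=\mathcal Ev_p-\mathcal R^{-1}v_p$. Substituting this, and using $\mathcal R^\top=\mathcal R$, gives
$$\Phi^+_\eta(\zeta)=\max p+v_p^\top\mathcal Ev_p-v_p^\top\mathcal E\mathcal R\mathcal Ev_p+i\eta.$$
The distance from $\max q$ is at most $4K\Lambda(3\eta+9\eta)+2\eta\le50K\Lambda\eta$. ∎

We now analyze CS, assuming $m\ge1$ and $\eta_0\le1$.

*Cost and expectation.* By (1), $|W(\zeta,z)|\le(1+|z|)/(1-|z|)$. The sums in (2) therefore converge locally uniformly, and their Taylor coefficients may be taken term by term. By induction, every $\mathcal Q_t^\pm$ and $\mathcal V_t^\pm$ is a holomorphic map $\mathbb D\to\Pi$.

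Their constant terms are continuous functions of the reward vector at the current state, so they range over compact subsets of $\Pi$. Consequently the multipliers in the composition rule are bounded, and so is every estimate, uniformly in the state.

Induction along (2) now shows that the estimate of a $k$th coefficient is unbiased and uses at most $k$ calls. Indeed, the composition rule uses at most $\sum_l k_l\le k$ calls, and the transition rule uses at most $1+(k-1)$. Since $J_k=0$ for $k>n$,
$$E[Z]=\operatorname{Re}\sum_{k=0}^nJ_kr^kG_k=\operatorname{Re}\int_{-\pi}^\pi J(\theta)G(re^{i\theta})\,d\theta.\tag{6}$$

*Accuracy at $r$.* Solving (1) gives $W(\zeta,r)=(\zeta+ih)/(1-ih\zeta)$. Since $|1-ih\zeta|\ge1$ on $\Pi$,
$$|W(\zeta,r)-\zeta|\le h|1+\zeta^2|\le5h\qquad(\zeta\in\Pi,\ |\zeta|\le2).$$
We claim that, for all $x$ and $a$,
$$|\mathcal Q^\pm_t(x,a,r)\mp Q_t(x,a)|\le\eta_t.\tag{7}$$
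At $t=H-2$ the error is at most $h+5h=\eta_{H-2}$. Suppose (7) holds at some $t\ge1$. Lemma 3.1 and $\eta_t\ge h$ give
$$|\mathcal V_t^\pm(x,r)\mp V_t(x)|\le50K\Lambda(h)\eta_t=\eta_{t-1}/6.$$
In particular $|\mathcal V_t^\pm(x,r)|\le2$. The error at stage $t-1$ is then at most $\eta_{t-1}/6+5h\le\eta_{t-1}$, which proves (7).

*Accuracy on the circle.* Let $f:\mathbb D\to\Pi$ be holomorphic, $z=re^{i\theta}$, and $\varrho=|z-r|/|1-rz|$. The Schwarz–Pick lemma states that $|f(z)-f(r)|\le\varrho\,|f(z)-\overline{f(r)}|$. It follows that
$$|f(z)-f(r)|\le\frac{4\operatorname{Im}f(r)}{1-\varrho^2},\qquad
\frac1{1-\varrho^2}=1+\frac{4r^2\sin^2(\theta/2)}{(1-r^2)^2}\le1+\frac{m^2\theta^2}{16}.$$
With $q=(Q_0(x_0,a))_a$, inequality (7) therefore yields
$$\|\mathcal Q_0(x_0,re^{i\theta})-(q,-q)\|_\infty\le5\eta_0\,(1+m^2\theta^2/16).\tag{8}$$

*The root.* A residue calculation gives $\int_{\mathbb R}\chi(u;\xi,\xi')\,du=1$ for $\xi,\xi'\in\Pi$. Let $\zeta\in\Pi^{2K}$ and $\epsilon=\|\zeta-(q,-q)\|_\infty$. For real $u$ we have $|u-\zeta_a^+-i\kappa|\ge\kappa$, and hence
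$$|u-q_a-i\kappa|\le(1+\epsilon/\kappa)\,|u-\zeta_a^+-i\kappa|.$$
The other factor of the denominator of $\chi$ is treated in the same way, and the cube in its numerator has modulus at most $(\kappa+\epsilon)^3$. Thus
$$|\chi(u;\zeta_a^++i\kappa,\zeta_a^-+i\kappa)|\le(1+\epsilon/\kappa)^7\,\frac2\pi\frac{\kappa^3}{((u-q_a)^2+\kappa^2)^2}.$$
Apart from the factor $(1+\epsilon/\kappa)^7$, the right side is a probability density with mean $q_a$ and variance $\kappa^2$. Since $|\max u-\max q|\le\|u-q\|_2$,
$$|\Psi(\zeta)-\max q|\le(1+\epsilon/\kappa)^{7K}\kappa\sqrt K.$$
Put $p=7K$. Combining this with (6) and (8), we get
$$|E[Z]-V_0(x_0)|\le e\,\kappa\sqrt K\int_{-\pi}^\pi J(\theta)\Bigl(1+\frac{m^2\theta^2}{16p}\Bigr)^pd\theta.\tag{9}$$

To bound the integral, we use the elementary facts
$$1-\frac{m^2\theta^2}2\le F(\theta)\le\min\Bigl(1,\frac{\pi^2}{m^2\theta^2}\Bigr),\qquad\int_{-\pi}^\pi F=\frac{2\pi}m.$$
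The lower bound on $F$ implies $\int F^{p+1}\ge1/(m\sqrt{p+1})$. The region $|m\theta|\le2\pi$ contributes at most $e^{\pi^2/4}$ to the integral in (9). Outside it, $F(\theta)(1+m^2\theta^2/(16p))\le1/2$, so the contribution is at most $2^{-p}\,2\pi\sqrt{p+1}\le1$.

The bias is therefore at most an absolute constant times $K^{3/2}\eta_0$. This also holds when $\eta_0>1$, because returning 0 has bias at most 1. The bounds $h\le16K/n$ and $\Lambda(h)\le4\ln\ln n$ now give the theorem. Finally, if $m=0$ then $n<8K$ and the asserted bound exceeds 1. ∎

The next theorem shows that the factor $\ln\ln n$ lost at each interior maximum cannot be recovered by any method.

**Theorem 3.2** *For every $H\ge2$ and $0<\gamma\le1$ there is $c>0$ such that, for all $K\ge2$ and $n\ge16$,*
$$B_n\ge c\,\frac{(\ln\ln n)^{H-2}}n.$$

**Proof of Theorem 3.2:** Since $B_n$ is nonincreasing, it suffices to treat large $n$. We build a one-parameter family of random MDPs. Along this family the expected output of any $n$-sample algorithm has frequencies at most $n$, while an action value has slope of order $(\ln\ln n)^{H-2}$.

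For an integer $L\ge2$, let $\delta=2^{-L}$ and define the symmetric $2L\times2L$ matrices
$$S=\operatorname{diag}(2^{-1},\dots,2^{-L},-2^{-1},\dots,-2^{-L}),\qquad T=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},$$
where $U_{jk}=1/(\pi(k-j))$ for $j\ne k$ and $U_{jj}=0$. Hilbert's inequality states that $\|U\|\le1$, so $\|T\|\le1$. Let $\psi$ be the unit vector with all entries $(2L)^{-1/2}$, and let $(\cdot)_+$ denote the positive part of a symmetric matrix.

**Lemma 3.2** *Let $\varphi(s)=\psi^\top(S+sT)_+\psi$. There is a number $\lambda$ with $(\ln L-1)/(3\pi)\le\lambda\le\ln L$ such that, for an absolute constant $C$,*
$$|\varphi(s)-\varphi(0)-\lambda s|\le C\delta^{-3}s^2\qquad(|s|\le\delta/4).$$

**Proof of Lemma 3.2:** The boundary of the rectangle $[0,1]+i[-1,1]$ is at distance at least $\delta$ from the spectrum of $S$. Integrating around it, the formula
$$\varphi(s)=\frac1{2\pi i}\oint w\,\psi^\top(w-S-sT)^{-1}\psi\,dw$$
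extends $\varphi$ holomorphically to $|s|\le\delta/2$, with modulus $O(1/\delta)$. Cauchy's estimates give the stated remainder, with $\lambda=\varphi'(0)$. Differentiating and taking residues,
$$\lambda=\frac1L\sum_{j\ne k}U_{jk}\frac{2^{-j}}{2^{-j}+2^{-k}}
=\frac1\pi\sum_{d=1}^{L-1}\frac{L-d}{Ld}\cdot\frac{1-2^{-d}}{1+2^{-d}}.$$
The last fraction lies in $[1/3,1]$, and $\sum_{d<L}(L-d)/(Ld)=\sum_{d=2}^L1/d$ lies in $[\ln L-1,\ln L]$. ∎

*Amplifying the slope.* Let $D=H-2$ and $L=\lfloor2^{-D-3}\log_2n\rfloor$. For large $n$ we have $\lambda\ge(\ln\ln n)/10\ge1$. Define scales
$$\tau_d=u^{1-2^{-d-1}}\qquad(0\le d\le D),$$
with $u$ chosen so that $\tau_D=1/(2n)$. Then $u\le1/n$, and
$$\tau_0^2=\tau_{d+1}^2/\tau_d=u,\qquad\tau_{d+1}/\tau_d\le\delta^4,\qquad u/\tau_D\le\delta^4.\tag{10}$$

For $s\in\mathbb R$, let $\nu_{d,s}$ be the spectral measure of $\tau_dS+sT$ at $\psi$. This is the finitely supported probability measure with $\int f\,d\nu_{d,s}=\psi^\top f(\tau_dS+sT)\psi$. Define
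$$q_0(s)=\frac{1+\sin s}2,\qquad q_{d+1}(s)=\int\max\{q_d(\sigma),c_d\}\,\nu_{d,s}(d\sigma),$$
where $c_0=1/2$ and $c_{d+1}=c_d+\lambda^d\tau_d\varphi(0)/2$. For large $n$, all $c_d$ and $q_d(s)$ lie in $[0,1]$. We claim that
$$\bigl|q_d(s)-c_d-\tfrac12\lambda^ds\bigr|\le C_d\lambda^d\delta^{-3}u\qquad(|s|\le\tau_d),\tag{11}$$
with $C_d$ depending only on $d$.

For $d=0$ this follows from $\tau_0^2=u$. Assume it for $d$ and let $|s|\le\tau_{d+1}$. Then $|s|/\tau_d\le\delta/4$, and $\nu_{d,s}$ is supported in $[-\tau_d,\tau_d]$. Up to the error in (11), $q_{d+1}(s)$ therefore equals
$$c_d+\tfrac12\lambda^d\int\sigma_+\,\nu_{d,s}(d\sigma)=c_d+\tfrac12\lambda^d\tau_d\,\varphi(s/\tau_d).$$
By Lemma 3.2 and (10), this differs from $c_{d+1}+\frac12\lambda^{d+1}s$ by at most $C\lambda^d\delta^{-3}u$. This proves (11).

At $d=D$ the error in (11) is at most $C_D\lambda^D\delta\tau_D$. Hence, for large $n$,
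$$\Delta:=q_D(\tau_D)-q_D(-\tau_D)\ge\frac{\lambda^D}{4n}.\tag{12}$$

*The MDPs.* The states are the nodes of a complete $N$-ary tree of height $D$, with root $x_0$, together with a winning state and an absorbing state of zero reward.

- The first action pays nothing at any node. At an internal node it moves to a uniformly chosen child. At a leaf $w$ it moves to the winning state with probability $p_w$, and to the absorbing state otherwise.
- Every other action at a node of height $d$ pays $\gamma^{d+1}c_d/H$ and moves to the absorbing state. At the root we replace $c_D$ by a free parameter $c\in[0,1]$.
- Every action at the winning state pays $1/H$ and moves to the absorbing state.

Set $y_w=p_w$ at a leaf. At a node $w$ of height $d+1$, let $y_w$ be the average of $\max\{y_{w'},c_d\}$ over its children $w'$. Then
$$V_0(x_0)=\frac{\gamma^{H-1}}H\max\{y_{x_0},c\}.$$

We choose the $p_w$ at random by assigning real *types* to the nodes. The root has type $s$. The children of a node of height $d+1$ and type $\sigma$ receive independent types from $\nu_{d,\sigma}$. A leaf of type $\sigma$ has $p_w=q_0(\sigma)$. An average of $N$ independent variables in $[0,1]$ has standard deviation at most $N^{-1/2}$, and the maximum is 1-Lipschitz. Induction on the height thus gives
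$$E|y_{x_0}-q_D(s)|\le D/\sqrt N\qquad\text{for all }s\in\mathbb R.\tag{13}$$

*The expected output.* Let $\mathcal B_k$ be the space of entire functions of exponential type at most $k$ that are bounded on $\mathbb R$. Bernstein's inequality (Boas 1954, Chapter 11) states that $f\in\mathcal B_k$ implies $f'\in\mathcal B_k$ and $\|f'\|_\infty\le k\|f\|_\infty$, with norms taken on $\mathbb R$. Applying it to the Taylor coefficients of $f$ gives
$$\|f(\tau_dS+sT)\|\le\|f\|_\infty\,e^{k(\tau_d+|s|)}\qquad(s\in\mathbb C).$$
For real $s$ this norm is at most $\|f\|_\infty$. Hence $s\mapsto\int f\,d\nu_{d,s}$ again belongs to $\mathcal B_k$.

We also have $q_0\in\mathcal B_1$ and $\mathcal B_j\mathcal B_k\subset\mathcal B_{j+k}$, and the subtrees of a node's children are independent given its type. By induction on the height, the expectation of any monomial of degree $k$ in the $p_w$ belongs to $\mathcal B_k$ as a function of $s$.

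Fix an $n$-sample algorithm with worst-case bias $b$. For fixed $N$ and $c$, its expected output is a polynomial of degree at most $n$ in the $p_w$. To see this, sum over its finitely many possible transcripts of calls and answers. Each contributes a product of at most $n$ transition probabilities, times a weight obtained by averaging over the internal randomness. The weights do not depend on the $p_w$. Those of transcripts that can occur are finite, by integrability at $p_w\equiv1/2$.

Average this polynomial over the random types, rescale, and use (13). For each $c\in[0,1]$ we obtain a function $f_c\in\mathcal B_n$, real on $\mathbb R$, such that
$$\sup_{s\in\mathbb R}\bigl|f_c(s)-\max\{q_D(s),c\}\bigr|\le\epsilon:=H\gamma^{1-H}b+D/\sqrt N.$$
Take $c=q_D(-\tau_D)$ and $g=f_c-f_{c+\Delta}+\Delta/2$. Then
$$\|g\|_\infty\le\Delta/2+2\epsilon,\qquad g(\tau_D)-g(-\tau_D)\ge\Delta-4\epsilon.$$
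Since $2\tau_D=1/n$, Bernstein's inequality gives $\Delta-4\epsilon\le\Delta/2+2\epsilon$, that is, $\epsilon\ge\Delta/12$. Letting $N\to\infty$ and using (12),
$$b\ge\frac{\gamma^{H-1}}{48H}\cdot\frac{\lambda^{H-2}}n.$$
The bound $\lambda\ge(\ln\ln n)/10$ completes the proof. ∎

## 4 Comparison with Algorithms of Bounded Variance

AMS returns a number in $[0,1]$, whereas the output of CS can be very large. This difference is unavoidable. Let $B_n(s)$ be defined like $B_n$, with the added requirement that $E[Z^2]\le e^{2s}$ on every MDP.

**Theorem 4.1** *There are constants $c,C>0$, depending only on $H,K,\gamma$, such that for $n\ge16$ and $1\le s\le n$,*
$$\frac c{\sqrt{n(s+\ln n)}}\le B_n(s)\le\frac{(\ln n)^C}{\sqrt{ns}}.$$

**Proof of Theorem 4.1:**

*Lower bound.* Use the MDP of Section 3 with a tree consisting of a single leaf, $c=1/2$, and winning probability $1/2+w$. For every $H\ge2$ its value is $(\gamma/H)(1/2+w_+)$. Draw the $n$ potential outcomes at the leaf in advance, as signs $\xi_j$. The expected output is the polynomial
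$$f(w)=E_0\Bigl[Z\prod_{j=1}^n(1+2w\xi_j)\Bigr],$$
where $E_0$ refers to $w=0$. By the Cauchy–Schwarz inequality, $|f(w)|\le e^{s+2n|w|^2}$ for complex $w$.

Put $\sigma=s+\ln n$ and $\varrho=\sqrt{\sigma/n}\le\sqrt2$. Then $|f|\le e^{3\sigma}$ on $|w|\le\varrho$. On $[-\varrho/4,\varrho/4]$, the Taylor polynomial of $f$ of degree $\lceil4\sigma\rceil$ is therefore within $e^{3\sigma}4^{-4\sigma}\le n^{-2}$ of $f$.

Bernstein (1914) proved that every polynomial of degree $k\ge1$ is at uniform distance at least an absolute constant times $1/k$ from $|w|$ on $[-1,1]$. Rescaling gives
$$B_n(s)+n^{-2}\ge c'\varrho/\sigma=c'/\sqrt{n\sigma}.$$
This proves the bound for large $n$. The remaining $n$ are covered by $B_n(s)\ge B_n>0$.

*Upper bound.* Write $\lesssim$ for inequality up to a factor $(\ln n)^C$, with $C$ depending only on $H$ and $K$. Fix an integer $0\le j\le\log_2n$. We claim that every $V_t(x)$ has estimates $Z_k$, $0\le k\le\log_2n$, with the following properties.

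1. If $k\le j$, then $Z_k\in[0,1]$, it uses $\lesssim4^k$ calls, and its error is $\lesssim2^{-k}$ with probability at least $1-1/n$.
2. If $k>j$, then $Z_k$ uses $\lesssim2^{k+j}$ calls, its bias is $\lesssim2^{-k}$, and $\ln(1+|Z_k|)\lesssim2^{k-j}$ on every run.

The claim is trivial at stage $H-1$. Assume it at stage $t+1$. For an action $a$, draw $y\sim P(x,a)$ and form $U_{a,l}=Z_l(y)-Z_{l-1}(y)$, with $Z_{-1}=0$. For $l\le j$, clip this difference at a level $\lesssim2^{-l}$ that its modulus exceeds with probability at most $2/n$. Clipping changes its mean by at most $2/n$. The means $\mu_{a,l}=E[U_{a,l}]$ then satisfy
$$|\mu_{a,l}|\lesssim2^{-l},\qquad|q_a-Q_t(x,a)|\lesssim2^{-k},\quad\text{where }q_a=R(x,a)+\gamma\sum_{l\le k}\mu_{a,l}.$$

For $k\le j$, replace each $\mu_{a,l}$ by an average of $4^{k-l}$ independent copies of $U_{a,l}$, maximize over $a$, and clip to $[0,1]$. Hoeffding's inequality gives property 1. This is the usual multilevel construction.

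For $k>j$, apply Jackson's theorem to the periodic Lipschitz function $\max_a\operatorname{dist}(q_a,2\pi\mathbb Z)$, which equals $\max q$ on $[0,1]^K$. It gives a trigonometric polynomial $\sum_{\|\omega\|_\infty\le2^k}c_\omega e^{i\omega\cdot q}$ with uniform error $\lesssim2^{-k}$ and bounded coefficients. Each of its $n^{O(1)}$ terms is a known multiple of $\prod_{a,l}e^{i\gamma\omega_a\mu_{a,l}}$. We choose a term uniformly, estimate its $O(\ln n)$ factors independently, multiply by the number of terms, and take the real part.

It therefore suffices to estimate $e^{i\theta\mu}$, where $\mu=E[U]$, $U=U_{a,l}$ and $|\theta|\le2^k$. We need $\lesssim2^{k+j}$ calls, log-modulus $\lesssim2^{k-j}$, and bias at most $n^{-C'}$ for a sufficiently large constant $C'$.

If $l>j$, then $|\theta\mu|\lesssim2^{k-l}$, so a Taylor polynomial of degree $\lesssim2^{k-l}$ has the required accuracy. Draw that many independent copies of $U$, and estimate the powers of $\mu$ by their partial products. The cost is $\lesssim2^{k-l}2^{l+j}$, and the log-modulus is $\lesssim2^{k-l}2^{l-j}$.

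If $l\le j$, we use the Poisson product estimator (see Beskos et al. 2006). Let $u\lesssim2^{-l}$ be the clipping level, and put
$$N=\max\{2^{k+j-2l},\,2^ku,\,C'\ln n\}\lesssim2^{k+j-2l}.$$
If $\nu$ is Poisson with mean $N$, then $\prod_{b=1}^\nu(1+i\theta U^{(b)}/N)$, formed from independent copies of $U$, has mean $e^{i\theta\mu}$. Return 0 instead if $\nu>8N$. Each factor has modulus at most 2, so the resulting bias is at most
$$E[2^\nu;\,\nu>8N]\le2^{-8N}e^{3N}\le n^{-C'}.$$
The cost is $\lesssim N4^l\lesssim2^{k+j}$. Since $U$ is real, the log-modulus is at most $4\theta^2u^2/N\lesssim2^{k-j}$. This proves the claim.

Let $\rho=(\ln n)^C$ bound all the implicit factors at stage 0. If $n<\rho$, return 0. Otherwise set
$$k_1=\lfloor\log_4(n/\rho)\rfloor,\qquad k_2=\max\{0,\lfloor\log_4(s/\rho)\rfloor\},$$
and return $Z_k$ with $k=k_1+k_2$ and $j=k_1-k_2$. This estimate uses at most $n$ calls, has modulus at most $e^s$, and has bias $\lesssim2^{-k}\lesssim(ns)^{-1/2}$. ∎

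The lower bound counts only the calls made at the root. It therefore shows that AMS with $N$ samples per state has worst-case bias at least of order $(N\ln N)^{-1/2}$. Its rate $\ln N/N$ cannot hold uniformly over MDPs.

## 5 Concluding Remarks

Under a cap on the number of simulator calls, the horizon does not affect the polynomial order of the optimal bias. Each stage after the second costs exactly one factor of $\ln\ln n$. The MDPs in Theorem 3.2 are optimal stopping problems with finite state spaces, so the same rate is optimal for that class.

These results concern bias and do not improve mean squared error. By Theorem 4.1, a bias of $n^{-1/2-\epsilon}$ requires a second moment exponential in a power of $n$, whatever the algorithm. We have also counted only simulator calls. The construction in Lemma 3.1 uses a grid whose size is exponential in $|A|$, and we have not tried to make the arithmetic efficient. The optimal dependence of the constants on $|A|$ and $H$ remains open.
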